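# Minimax-Optimal Score Calibration for Equalized Odds in Record Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Score calibration changes the output of a record matcher as little as possible so that a fairness criterion holds across all thresholds. Moslemi and Milani obtained the rate $n^{-1/2}$ for demographic parity (DP). For equalized odds (EOD), their bound has an extra term of order $\varepsilon^\star$, the error of the best threshold on the original score. This term does not decrease with the sample size.

We give two algorithms that remove it. **T-Calib** uses unlabeled pairs and any model of the match probability with $L^1$ error at most $\kappa$. Its bias and excess risk are $O(n^{-1/2}+\kappa)$ for DP, equal opportunity (EO) and EOD, with no assumption on the distribution. The parametric rate therefore holds for all three criteria when the score is the match probability within each group, however much the classes overlap. **I-Calib** also uses labeled pairs, and assumes only that the match probability is nondecreasing in the score. Its rate is
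$$n^{-1/2}+\big((\varepsilon^\star)^2\log(1/\varepsilon^\star)/n\big)^{1/3}.$$

We prove that both rates are minimax optimal for EOD, including the logarithm.

## 1. Introduction

A record matcher gives each pair of records a score in $[0,1]$, and different users cut this score at different thresholds. Moslemi and Milani [1] therefore measure bias by integrating the gap between two groups over all thresholds. Their FairScore problem asks for the unbiased score with the smallest *risk*, meaning the smallest expected absolute change from the original.

They analyze two algorithms. Calib sends both groups to a Wasserstein barycenter. For absolutely continuous scores with full support, its DP bias and its distance to the population barycenter score are $O_p(n^{-1/2})$ [1, Theorem 1]. C-Calib applies Calib separately on the two sides of a threshold. Its EOD guarantee is $O_p(n^{-1/2})+O(\varepsilon_n)$, where $\varepsilon_n\ge\varepsilon^\star$ is the error of that threshold [1, Theorem 2]. This tends to zero only if the score already separates matches from non-matches perfectly. The next example shows that the limitation belongs to the method.

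**Example 1.** Let the score take the values $1/4$ and $3/4$, and let it equal the match probability in both groups. A quarter of the minority pairs and half of the majority pairs have the high score. For thresholds between the two values, (TPR, FPR) is $(1/2,1/10)$ in the minority and $(3/4,1/4)$ in the majority. The EOD bias is $1/5$.

On each side of the threshold $1/2$, the two groups have the same score distribution. With unlimited data, C-Calib therefore changes nothing. Now raise each low minority score to $3/4$ with probability $1/11$, and lower each high majority score to $1/4$ with probability $3/11$. Both groups get the rates $(6/11,2/11)$, and the bias is zero. ∎

Randomized repairs of this kind go back to Hardt, Price and Srebro [2]. The closest earlier method is that of Nandy et al. [3], who bin the scores and compute a least-change EOD repair by linear programming. Their guarantee is stated for the true bin probabilities. Kwegyir-Aggrey et al. [4] use the same bias and risk as [1], and optimize over a one-parameter family of repairs. General post-processing methods [5, 6] have finite-sample guarantees for finitely many outputs and constraints. FairScore has a continuum of outputs and of equality constraints, and to our knowledge its statistical rate under EOD was unknown.

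We make three contributions. In this summary, every combination of group and label has probability bounded below.

**(1) The parametric rate for DP, EO and EOD.** Theorem 1 bounds the bias and excess risk of T-Calib by $O(n^{-1/2}+\kappa)$, without regularity conditions or logarithmic factors. One can take $\kappa=0$ for DP, and also for EO and EOD when the score is a match probability. This extends the rate of [1, Theorem 1] to the label-dependent criteria.

**(2) A vanishing bound for unknown match probabilities.** For monotone match probabilities, Theorem 2 replaces the term $\varepsilon^\star$ of [1, Theorem 2] by $((\varepsilon^\star)^2\log(1/\varepsilon^\star)/n)^{1/3}$. The algorithm uses labels and does not need to know $\varepsilon^\star$.

**(3) Matching lower bounds.** Theorem 3 shows that both rates are optimal for EOD, and that labels are necessary in (2). It also shows that the distance to an optimal EOD-fair score cannot tend to zero uniformly. This is why we bound excess risk, whereas [1] bounds the distance to an oracle score.

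Section 2 fixes notation and Section 3 states the problem. Sections 4 and 5 present and analyze the algorithms, and Section 6 proves the lower bounds. Section 7 discusses related work and Section 8 concludes.

## 2. Preliminaries

### 2.1 Record Matching

Let $X$ be a random record pair with label $Y\in\{0,1\}$, group $A\in\{a,b\}$ and score $S\in[0,1]$. Group $a$ is the minority. Let $Z$ be the information available to the calibration: a function of $X$ that determines $S$ and $A$. Section 4 allows any such $Z$, including $Z=X$. Sections 5 and 6 use the black-box setting $Z=(S,A)$.

A *calibrated score* $T$ is a $[0,1]$-valued function of $Z$ and of independent randomness. The match probability and the best thresholding error are
$$\eta(Z)=\Pr(Y=1\mid Z),\qquad \varepsilon^\star=\inf_{\theta\in[0,1]}\Pr\big(Y\ne\mathbf 1\{S\ge\theta\}\big).$$

### 2.2 Fairness Measures

Write $\Phi_{g,y}(T,\theta)=\Pr(T\ge\theta\mid A=g,Y=y)$. This is the TPR of group $g$ when $y=1$, and its FPR when $y=0$. A criterion is a set $\mathcal Y$ of labels: $\{1\}$ for EO and $\{0,1\}$ for EOD. We treat DP as EO with $Y$ replaced by the constant $1$.

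Let $\pi_{g,y}=\Pr(A=g,Y=y)$ and $\pi=\min_{g,\,y\in\mathcal Y}\pi_{g,y}>0$. Each sample consists of $N$ i.i.d. pairs, and $n=N\pi$ is the expected size of its smallest stratum.

### 2.3 Probabilistic Tools

The letters $C$ and $c$ denote positive absolute constants whose values may change. For $\delta\in(0,1)$, put $\ell=\log(e/\delta)$. We use four published results.

* **(T1)** [7, Theorem 3.4]. Consider $N$ martingale differences in a separable Hilbert space, with norms at most $K$ and conditional second moments at most $\sigma^2$. With probability at least $1-\delta$, their average has norm at most $C(\sigma\sqrt{\ell/N}+K\ell/N)$.
* **(T2)** [8]. The concave $3$-Lipschitz functions $[0,1]\to[-2,2]$ have sup-norm $r$-covers of log-cardinality at most $Cr^{-1/2}$.
* **(T3)** [9, Theorem 2.14.1] combined with Talagrand's inequality [10]. Let $\mathcal G$ be a class of functions bounded by $2$, with sup-norm $r$-covers of log-cardinality at most $Cr^{-3/2}$. Let $m$ be a function with $0\le m\le K$ and $\mathbb Em^2\le\sigma^2$. With probability at least $1-\delta$, the sample mean of $mG$ is within $C(\sigma\sqrt{\ell/N}+K\ell/N)$ of its expectation for all $G\in\mathcal G$.
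* **(T4)** [11]. With probability at least $1-\delta$, an empirical distribution function is uniformly within $\sqrt{\log(2/\delta)/(2N)}$ of the true one.

## 3. Problem Definition

**Definition 1 (Score bias [1, 4]).** The bias of $T$ is
$$\operatorname{bias}(T)=\sum_{y\in\mathcal Y}\int_0^1|\Phi_{a,y}(T,\theta)-\Phi_{b,y}(T,\theta)|\,d\theta .$$
The score $T$ is *fair* if its bias is zero.

**Definition 2 (FairScore [1] and its error).** Let $\operatorname{risk}(T)=\mathbb E|T-S|$. FairScore minimizes the risk over fair calibrated scores. We write $\mathrm{OPT}$ for the infimum, and define
$$\operatorname{err}(T)=\max\{\operatorname{bias}(T),\ \operatorname{risk}(T)-\mathrm{OPT}\}.$$

For a learned score, these quantities are evaluated on a fresh pair, conditionally on the samples.

Each summand of the bias is the Wasserstein distance $W_1$ between two conditional laws of $T$. The triangle inequality therefore gives
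$$|\operatorname{bias}(T)-\operatorname{bias}(S)|\le\operatorname{risk}(T)/\pi. \tag{1}$$

## 4. Score Calibration by Tracking

In this section we are given a *label model* $\tilde\eta(Z)\in[0,1]$ and a number $\kappa\ge\mathbb E|\tilde\eta(Z)-\eta(Z)|$. Both are fixed independently of the samples. Three cases are of particular interest:

* For DP, take $\tilde\eta=1$ and $\kappa=0$.
* If $\Pr(Y=1\mid S,A)=S$, take $Z=(S,A)$, $\tilde\eta=S$ and $\kappa=0$.
* For a hard label $\tilde\eta=\mathbf 1\{S\ge\gamma\}$, the $L^1$ error is the mislabeling rate $\varepsilon_n$ of [1].

### 4.1 T-Calib Algorithm

Solving FairScore on a sample assigns an output distribution to every sampled pair, and this assignment may overfit. T-Calib keeps only its risk and its gap curves. It then learns to reproduce this target on a fresh sample, always choosing the output that best corrects the accumulated deviation. The update is Blackwell's approachability strategy [12] for a single target point, as in herding [13]. The final step is the usual online-to-batch conversion [14].

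Put $e_1=\tilde\eta$ and $e_0=1-\tilde\eta$. Given estimates $p_{g,y}$ of $\pi_{g,y}$, we describe the effect of giving output $t$ to an input $z$ with score $s$ and group $g$ by the vector
$$u(z,t)=\big(v(z,t),\,|t-s|\big)\in L^2[0,1]^{\mathcal Y}\times\mathbb R,\qquad v_y(z,t)(\theta)=\pm\frac{e_y(z)}{p_{g,y}}\mathbf 1\{t\ge\theta\}.$$
The sign is $+$ for $g=a$ and $-$ for $g=b$. All norms are Hilbert norms. Outputs lie in the grid $\Gamma=\{0,1/M,\dots,1\}$ with $M=\lceil\sqrt N\rceil$. For a vector $w$, let $t_w(z)$ be the smallest minimizer of $\langle w,u(z,t)\rangle$ over $t\in\Gamma$.

> **Algorithm 1: T-Calib**
>
> **Input:** independent unlabeled samples $D_0,D_1,D_2$ of size $N$; $\tilde\eta$, $\kappa$, $\delta$.
>
> 1. For $y\in\mathcal Y$, let $p_{g,y}$ be the mean of $\mathbf 1\{A=g\}e_y(Z)$ over $D_0$. If $0\notin\mathcal Y$, set $p_{g,0}=1$. Put $p=\min_{g,y}p_{g,y}$ and $\tau=C_0\big(\sqrt{\ell/(Np)}+\kappa/p\big)$.
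> 2. Let $\mathcal K=\frac1N\sum_{z\in D_1}\operatorname{conv}\{u(z,t):t\in\Gamma\}$. Choose $\hat x=(\hat v,\hat c)\in\mathcal K$ that minimizes $\hat c$ subject to $\|\hat v\|\le\tau$.
> 3. Set $w_0=0$. For the points $Z_1,\dots,Z_N$ of $D_2$, set $w_i=w_{i-1}+u(Z_i,t_{w_{i-1}}(Z_i))-\hat x$.
>
> **Output:** for a query $z$, draw $I$ uniformly from $\{0,\dots,N-1\}$ and return $\hat T=t_{w_I}(z)$.

Here $C_0$ is an absolute constant. If $p=0$ or line 2 is infeasible, the algorithm returns $S$. All vectors lie in a space of dimension at most $2M+1$. Line 2 is a second-order cone program with $N(M+1)$ variables, and a query takes $O(M)$ operations.

### 4.2 Theoretical Analysis of T-Calib

**Theorem 1.** *There are absolute constants $C_0$ and $C$ with the following property. For each of DP, EO and EOD, every distribution, and every label model with $\mathbb E|\tilde\eta-\eta|\le\kappa$, T-Calib satisfies*
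$$\operatorname{err}(\hat T)\le C\left(\sqrt{\frac{\log(e/\delta)}{n}}+\frac\kappa\pi\right)$$
*with probability at least $1-\delta$.*

The main point is that $\mathcal K$ approximates its population counterpart at a rate independent of the grid. The minimizers $t_w$ can be irregular, but the minimum values form a small class. Define
$$m(z)=\frac{e_0(z)}{p_{g,0}}+\frac{e_1(z)}{p_{g,1}}.$$

**Lemma 1.** *Fix $p_{g,y}\in(0,1]$. For $\|w\|\le1$, write $\min_{t\in\Gamma}\langle w,u(z,t)\rangle=m(z)G_w(z)$. The functions $G_w$ are bounded by $2$ and have sup-norm $r$-covers of log-cardinality at most $Cr^{-3/2}$.*

*Proof.* Fix the group $g$. Let $w$ have components $w^{(y)}\in L^2[0,1]$ and $\lambda\in\mathbb R$. Put $f_y(t)=\pm\int_0^tw^{(y)}$, with the sign of the group, and put $f_0=0$ if $0\notin\mathcal Y$. Then $|f_y|\le1$ and $|\lambda|\le1$.

Let $q=e_1/(mp_{g,1})\in[0,1]$, which does not depend on $w$. Since $e_0+e_1=1$, we have $1/m=qp_{g,1}+(1-q)p_{g,0}$. Hence
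$$G_w=\min_{t\in\Gamma}\Big\{\lambda|t-s|\big(qp_{g,1}+(1-q)p_{g,0}\big)+qf_1(t)+(1-q)f_0(t)\Big\}.$$
View each expression in braces as a function of $(s,q)\in[0,1]^2$. It is bounded by $2$, is $1$-Lipschitz in $s$, and is affine in $q$ with slope at most $3$ in absolute value. The minimum is therefore $1$-Lipschitz in $s$, and concave and $3$-Lipschitz in $q$.

For $r\le1$, take an $r$-grid of values of $s$. At each grid value and for each group, cover the sections in $q$ using (T2). This gives a $2r$-cover of log-cardinality at most $Cr^{-1}r^{-1/2}$. ∎

*Proof of Theorem 1.* Let $\xi=\sqrt{\ell/n}+\kappa/\pi$. Since $\operatorname{err}\le2$ always, we may assume that $\xi$ is below a small absolute constant, chosen after $C_0$. Whenever $K,\sigma^2\le C/\pi$, the bounds in (T1) and (T3) are then at most $C\xi$. We apply them a bounded number of times, each with a fixed fraction of $\delta$, and work on the event that all the conclusions hold.

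*Normalization.* For $y\in\mathcal Y$, the variable $\mathbf 1\{A=g\}e_y/\pi_{g,y}$ lies in $[0,1/\pi]$ and has mean within $\kappa/\pi$ of $1$. Its second moment is thus at most $2/\pi$. By (T1),
$$|p_{g,y}/\pi_{g,y}-1|\le C\xi\le1/2 .$$
Condition on $D_0$ from now on. We have $C_0\xi/2\le\tau\le2C_0\xi\le1$, and
$$1\le m\le2/\pi,\qquad\mathbb Em\le C,\qquad\mathbb Em^2\le C/\pi,\qquad\|u(z,t)\|\le2m(z). \tag{2}$$

For a calibrated score $T$, let $B(T)=(\Phi_{a,y}(T,\cdot)-\Phi_{b,y}(T,\cdot))_{y\in\mathcal Y}$. Since $T$ and $Y$ are independent given $Z$, the quantity $\mathbb E[\mathbf 1\{A=g\}e_y\mathbf 1\{T\ge\theta\}]$ is within $\kappa$ of $\pi_{g,y}\Phi_{g,y}(T,\theta)$. Together with Cauchy–Schwarz, this gives for every $T$
$$\|\mathbb Ev(Z,T)-B(T)\|\le C\xi,\qquad\operatorname{bias}(T)\le\sqrt2\,\|B(T)\|. \tag{3}$$

*The target.* Let
$$H(w)=\mathbb E\min_{t\in\Gamma}\langle w,u(Z,t)\rangle,\qquad\hat H(w)=\min_{x\in\mathcal K}\langle w,x\rangle .$$
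Then $\hat H(w)$ is the empirical version of $H(w)$ on $D_1$. Lemma 1, (2) and (T3) give
$$\Delta:=\sup_{\|w\|\le1}|\hat H(w)-H(w)|\le C\xi. \tag{4}$$

Take a fair score with risk at most $\mathrm{OPT}+1/M$ and round it down to $\Gamma$. Rounding preserves equality of laws, so the result $T^*$ is fair. Let $x^*=(v^*,c^*)=\mathbb Eu(Z,T^*)$. Then $c^*\le\mathrm{OPT}+2/M$, and $\|v^*\|\le C\xi$ by (3).

The set $\mathcal K$ is compact and convex, and $\langle w,x^*\rangle\ge H(w)$ for all $w$. Hence
$$\operatorname{dist}(x^*,\mathcal K)=\max_{\|w\|\le1}\big(\hat H(w)-\langle w,x^*\rangle\big)\le\Delta .$$
The constants in (3) and (4) do not depend on $C_0$, so we can fix $C_0$ such that $\|v^*\|+\Delta\le\tau$. Line 2 is then feasible, and
$$\|\hat v\|\le C\xi,\qquad\hat c\le\mathrm{OPT}+C\xi. \tag{5}$$

*Tracking.* Condition also on $D_1$, and let $\mathbb E_{i-1}$ denote expectation given $Z_1,\dots,Z_{i-1}$. Put $d_i=w_i-w_{i-1}$. Since $\|\hat x\|\le2$, we have $\|d_i\|\le4m(Z_i)$. By the definition of $t_w$, and because $\hat x\in\mathcal K$,
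$$\mathbb E_{i-1}\langle w_{i-1},d_i\rangle=H(w_{i-1})-\langle w_{i-1},\hat x\rangle\le H(w_{i-1})-\hat H(w_{i-1})\le\Delta\|w_{i-1}\|. \tag{6}$$

Let $\Omega_i=\sqrt{N/\pi+\|w_i\|^2}$. Concavity of the square root gives
$$\Omega_i\le\Omega_{i-1}+\frac{\langle w_{i-1},d_i\rangle}{\Omega_{i-1}}+\frac{\|d_i\|^2}{2\sqrt{N/\pi}} .$$
Sum over $i$, divide by $N$, and use $\|d_i\|^2\le32m(Z_i)/\pi$:
$$\frac{\|w_N\|}N\le\frac1{\sqrt n}+\frac1N\sum_{i=1}^N\frac{\langle w_{i-1},d_i\rangle}{\Omega_{i-1}}+\frac{16}{\sqrt n}\cdot\frac1N\sum_{i=1}^Nm(Z_i).$$
The terms of the first sum have absolute value at most $4m(Z_i)$. By (6), their conditional means are at most $\Delta$. So (2) and (T1) bound their average by $C\xi$. They also bound the average of the $m(Z_i)$ by $C$. Thus $\|w_N\|/N\le C\xi$.

*Bias and risk bounds.* By the definition of the output,
$$\mathbb Eu(Z,\hat T)-\hat x=\frac1N\sum_{i=1}^N\mathbb E_{i-1}d_i=\frac{w_N}N-\frac1N\sum_{i=1}^N(d_i-\mathbb E_{i-1}d_i).$$
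By (T1), this vector has norm at most $C\xi$. Its last coordinate and (5) give $\operatorname{risk}(\hat T)\le\mathrm{OPT}+C\xi$. Its other coordinates, with (3) and (5), give $\operatorname{bias}(\hat T)\le C\xi$. ∎

**Remark (the DP case).** Theorem 1 compares with the true optimum of FairScore, which in general is not the limit of Calib. Let $\alpha=\Pr(A=a)\le1/2$, and let $d$ be the $W_1$ distance between the score laws of the groups. By the triangle inequality $\mathrm{OPT}\ge\alpha d$, and moving only the minority attains this value, as in [15]. The barycenter score of [1] has risk $2\alpha(1-\alpha)d$.

The distance bound of [1, Theorem 1] also holds without regularity, by a routine rank argument (compare [16, 17]). Let $F_g$ and $Q_g$ be the distribution and quantile functions, with $Q_g=0$ on $(-\infty,0]$ and $Q_g=1$ on $(1,\infty)$. Let $Q$ be a fixed convex combination of $Q_a$ and $Q_b$. For an independent uniform $V$, the rank $U=(1-V)F_A(S-)+VF_A(S)$ is uniform in each group. If both empirical distribution functions have uniform error at most $r$, then $Q(U)$ and its plug-in version lie in $[Q(U-2r),Q(U+2r)]$. In each group this interval has expected length at most $4r$, and (T4) gives $r=O_p(n^{-1/2})$.

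## 5. Isotonic Score Calibration

A matching score need not be a probability, and a good label model may be unavailable. We now take $Z=(S,A)$ and learn the model under one condition.

* *Assumption 1:* for each group $g$, the function $s\mapsto\eta(s,g)$ is nondecreasing.

The two functions may differ and may be discontinuous. The score distributions are arbitrary.

### 5.1 I-Calib Algorithm

I-Calib fits an isotonic regression [18, 19] in each group. We describe the fit by its level sets, which is the form used in the proof. Put $\nu=\ell/N$ and
$$\psi(\varepsilon)=\sqrt\nu+\big(\nu\,\varepsilon^2\log(2+1/\varepsilon)\big)^{1/3},\qquad\psi(0)=\sqrt\nu .$$

> **Algorithm 2: I-Calib**
>
> **Input:** $N$ labeled pairs $(S_i,A_i,Y_i)$; independent unlabeled samples $D_0,D_1,D_2$; $\delta$.
>
> 1. For each group $g$ and $q\in(0,1)$, let $\hat B_{g,q}$ be the smallest maximizer of $\sum_{i:A_i=g,\,S_i\in B}(Y_i-q)$ among $B=\emptyset$ and the intervals $B=[S_j,1]$ with $A_j=g$. Set $\hat\eta(s,g)=\int_0^1\mathbf 1\{s\in\hat B_{g,q}\}\,dq$.
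> 2. Let $\hat\varepsilon$ be the smallest empirical error of a threshold $\theta\in[0,1]$. Set $\kappa=C_1\psi(\hat\varepsilon+2\sqrt\nu)$.
>
> **Output:** T-Calib with inputs $D_0,D_1,D_2,\hat\eta,\kappa,\delta/3$.

### 5.2 Theoretical Analysis of I-Calib

**Theorem 2.** *There are absolute constants $C_1$ and $C$ such that, for EO and EOD under Assumption 1, I-Calib satisfies*
$$\operatorname{err}(\hat T)\le\frac C\pi\left[\sqrt{\frac{\ell}{N}}+\left(\frac{\ell\,(\varepsilon^\star)^2\log(2+1/\varepsilon^\star)}{N}\right)^{1/3}\right]$$
*with probability at least $1-\delta$.*

The bound tends to zero for every $\varepsilon^\star$. For fixed $\pi$ and $\delta$, it remains parametric up to $\varepsilon^\star\asymp N^{-1/4}(\log N)^{-1/2}$. The bound of [1, Theorem 2] is parametric only up to $\varepsilon^\star\asymp N^{-1/2}$.

We may assume $\nu\le1$, since the theorem is otherwise trivial. The function $\psi$ is nondecreasing, satisfies $\psi(k\varepsilon)\le k\psi(\varepsilon)$ for $k\ge1$, and has $\psi(\sqrt\nu)\le3\sqrt\nu$. Hence
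$$\psi(\varepsilon^\star+4\sqrt\nu)\le15\,\psi(\varepsilon^\star). \tag{7}$$

**Lemma 2.** *Under Assumption 1, $\mathbb E|\hat\eta(Z)-\eta(Z)|\le C\psi(\varepsilon^\star)$ with probability at least $1-\delta/3$.*

*Proof.* We follow the classical level-set approach to monotone estimation [20], with a band whose width depends on the label variance. Set
$$\varepsilon=\max(\varepsilon^\star,\sqrt\nu),\qquad L=\log(2+1/\varepsilon),\qquad\rho=\min\{1/2,(\nu L/\varepsilon)^{1/3}\},$$
and let $\omega(q)=\min(q,1-q)+\varepsilon$. Write $P_g(B)=\Pr(S\in B,A=g)$. For given $g$ and $q$, abbreviate $\hat B=\hat B_{g,q}$ and define
$$B^-=\{s:\eta(s,g)>q-\rho\omega(q)\},\qquad B^+=\{s:\eta(s,g)\ge q+\rho\omega(q)\}.$$
By Assumption 1, both are upper sets of $[0,1]$. Since $\eta=\int_0^1\mathbf 1\{\eta>q\}\,dq$,
$$\mathbb E|\hat\eta-\eta|\le\sum_g\int_0^1\Big[P_g(B^-\setminus B^+)+P_g(\hat B\setminus B^-)+P_g(B^+\setminus\hat B)\Big]dq. \tag{8}$$

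*The first term.* The function $\omega$ is $1$-Lipschitz and $\rho\le1/2$. So $|\eta-q|\le\rho\omega(q)$ implies $|\eta-q|\le2\rho\omega(\eta)$. The Bayes error $\mathbb E\min(\eta,1-\eta)$ is at most $\varepsilon^\star$. The first term therefore contributes at most $4\rho\,\mathbb E\omega(\eta)\le8\rho\varepsilon$.

*The other terms.* Fix $g$ and $q$, and put $\lambda=\rho/4$ and $I_q=\rho^2\omega(q)/16$. At a score outside $B^-$, the difference $d=q-\eta$ is at least $\rho\omega(q)$, and
$$\mathbb E[(Y-q)^2\mid Z]=q(1-q)-d(1-2q)\le\omega(q)+d.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb E[e^{\lambda(Y-q)}\mid Z]\le1-\lambda d/2+\lambda^2\omega(q)\le1-I_q. \tag{9}$$

Condition on the sampled scores and groups. List the group-$g$ points outside $B^-$ in decreasing order of score, and let $\Sigma_k$ be the sum of $Y_i-q$ over the first $k$ of them. By (9), $e^{\lambda\Sigma_k}(1-I_q)^{-k}$ is a nonnegative supermartingale. Its maximal inequality shows that $\Sigma_k\ge0$ for some $k\ge k_0$ with conditional probability at most $(1-I_q)^{k_0}$.

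Fix $x>0$. The sets $B\setminus B^-$, for $B$ an upper set, are nested intervals. If none has $P_g$-mass above $x$, then (10) below is trivial. Otherwise, the intersection of those with mass above $x$ has mass at least $x$. Let $k_0$ be the number of group-$g$ sample points in this intersection.

Suppose $P_g(\hat B\setminus B^-)>x$. Then $\hat B\supset B^-$, and $\hat B\setminus B^-$ contains exactly the first $k$ listed points for some $k\ge k_0$. Every upper set contains the same group-$g$ sample points as some candidate in line 1, so $\hat B$ is optimal among all upper sets. Comparing it with $B^-$ gives $\Sigma_k\ge0$. Since $k_0$ is binomial with success probability at least $x$,
$$\Pr\big(P_g(\hat B\setminus B^-)>x\big)\le\mathbb E(1-I_q)^{k_0}\le e^{-NI_qx}. \tag{10}$$
The same argument, with $q-Y$ and the points of $B^+$ in increasing order, gives (10) for $P_g(B^+\setminus\hat B)$.

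For each $q$, each of these four random masses $V$ thus satisfies $\mathbb Ee^{NI_qV/2}\le2$. Let $\bar V$ be their total contribution to (8), and let
$$\Lambda=4\int_0^1\frac{2\,dq}{NI_q}\le\frac{256L}{N\rho^2}.$$
Jensen's inequality with the weights $2/(NI_q\Lambda)$ gives $\mathbb Ee^{\bar V/\Lambda}\le2$. So $\bar V\le\Lambda\log(6/\delta)$ with probability at least $1-\delta/3$. On that event,
$$\mathbb E|\hat\eta-\eta|\le8\rho\varepsilon+C\nu L/\rho^2\le C\big((\nu\varepsilon^2L)^{1/3}+\nu L\big).$$
Finally, $\varepsilon\ge\sqrt\nu$ implies $\nu L\le2\sqrt\nu$, and (7) completes the proof. ∎

*Proof of Theorem 2.* The threshold $\theta$ errs exactly when $\theta\le S+2Y<2+\theta$. Applying (T4) to $S+2Y$ gives $|\hat\varepsilon-\varepsilon^\star|\le2\sqrt\nu$ with probability at least $1-\delta/3$. By (7), we then have $C_1\psi(\varepsilon^\star)\le\kappa\le15C_1\psi(\varepsilon^\star)$.

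Let $C_1$ be the constant of Lemma 2. With probability at least $1-2\delta/3$, these bounds hold and $\kappa$ bounds the error of $\hat\eta$. Now apply Theorem 1 conditionally on the labeled sample. ∎

### 5.3 Comparison with C-Calib

The oracle in [1, Theorem 2] may use the true label, whereas $\mathrm{OPT}$ ranges over functions of $(S,A)$. The next lemma relates the two benchmarks.

**Lemma 3.** *Let $\hat Y=\mathbf 1\{S\ge\gamma\}$ have error $\varepsilon\le\pi/4$. Let $T^\circ$ be an EOD-fair score that may depend on $X$ and $Y$. For each $Y'\in\{Y,\hat Y\}$, some randomized function of $(S,A)$ is EOD-fair for the label $Y'$ and has risk at most $\operatorname{risk}(T^\circ)+C\varepsilon/\pi$.*

*Proof.* Represent the conditional law of $T^\circ$ given $(S,A,Y)$ as $f(S,A,Y,U)$, with $U$ independent and uniform. Put $T=f(S,A,\hat Y,U)$. The two agree outside an event of probability $\varepsilon$.

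Let $\chi_y$ be the law of $T$ given $(A,Y')=(b,y)$ minus its law given $(A,Y')=(a,y)$. Since $T^\circ$ is fair, the measure $|\chi_0|+|\chi_1|$ has total mass $d\le C\varepsilon/\pi$. If $d=0$, we are done. Otherwise let $\zeta=(|\chi_0|+|\chi_1|)/d$.

The matrix $E_{yk}=\Pr(\hat Y=k\mid A=a,Y'=y)$ has off-diagonal entries at most $1/4$. The entries of its inverse are therefore at most $2$ in absolute value. It follows that $\zeta_k=\zeta+(2d)^{-1}\sum_y(E^{-1})_{ky}\chi_y$ is a probability measure for $k=0,1$.

With probability $2d/(1+2d)$, replace $T$ by a draw from $\zeta$ in group $b$ and from $\zeta_{\hat Y}$ in group $a$. Since $\sum_kE_{yk}\zeta_k=\zeta+\chi_y/(2d)$, the new conditional laws agree across groups. The risk is at most $\operatorname{risk}(T^\circ)+\varepsilon+2d$. ∎

Thus I-Calib competes with the label-aware oracle up to an additional $O(\varepsilon^\star/\pi)$ in risk, while its bias tends to zero.

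The lemma also recovers the excess-risk form of [1, Theorem 2] without labels or regularity. Run T-Calib with $\tilde\eta=\hat Y$ and $\kappa=0$, and apply Theorem 1 to the label $\hat Y$. Passing from $\hat Y$ to $Y$ changes the bias by at most $C\varepsilon/\pi$. So the bias and the excess over $\operatorname{risk}(T^\circ)$ are both at most $C(\sqrt{\ell/n}+\varepsilon/\pi)$.

## 6. Lower Bounds

In this section the criterion is EOD and $Z=(S,A)$. A *procedure* is any map, possibly randomized, from $N$ labeled pairs to a calibrated score $\hat T$.

**Theorem 3.** *There is an absolute $c>0$ such that the following holds for all $N\ge1$ and $\varepsilon\in(0,1/2]$. In each case below, every procedure satisfies the stated inequality with probability at least $1/4$ under some distribution in the stated class with $\pi\ge1/16$.*

*(a) For a suitable label model $\tilde\eta$, fixed before the procedure, and the class $\mathbb E|\tilde\eta-\eta|\le\varepsilon$:*
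$$\operatorname{err}(\hat T)\ge c\,(N^{-1/2}+\varepsilon).$$

*(b) For the class defined by Assumption 1 and $\varepsilon^\star\le\varepsilon$:*
$$\operatorname{err}(\hat T)\ge c\Big(N^{-1/2}+\big(\varepsilon^2\log(2+1/\varepsilon)/N\big)^{1/3}\Big).$$

*(c) For the class in (b), if the procedure ignores the labels: $\operatorname{err}(\hat T)\ge c\,\varepsilon$.*

*(d) For the class in which Assumption 1 holds and FairScore has a solution: $\mathbb E|\hat T-T'|\ge c$ for every solution $T'$.*

Parts (a) and (b) match Theorems 1 and 2 when $\pi$ is bounded below and $\delta<1/4$ is fixed. Part (a) holds even though the procedure sees labels and T-Calib does not.

### 6.1 A Family with a Known Optimum

We construct distributions for which the cheapest fair score depends on the signs of small perturbations of $\eta$. Let $r(s)=\min(2s,1)$ and $R=r(S)$, and take $\Pr(A=a)=1/4$. Write $\mathbb E_g$ for expectation given $A=g$.

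Choose finitely many disjoint triples of equally spaced points in $(0,1)$. Triple $i$ has center $r_i$, weight $\mu_i$ and amplitude $h_i>0$, with $\sum_i\mu_i\le1/4$. We require $x\pm h_i\in[r_i/2,1/2]$ for each point $x$ of triple $i$. For signs $\sigma_i\in\{\pm1\}$, define the minority distribution as follows.

* $R$ takes the three values of triple $i$, in increasing order, with probabilities $\mu_i/4,\ \mu_i/2,\ \mu_i/4$.
* At the outer points of triple $i$ we set $\eta=R+\sigma_ih_i$, and at its center $\eta=R-\sigma_ih_i$.
* With probability $1/4$ we have $S=Y=1$. With the remaining probability, $S=Y=0$.

On the triples, let $T^*=0$ if $\eta>R$ and $T^*=1/2$ if $\eta<R$. Everywhere else, including the majority, let $T^*=S$. Define the majority law of $(S,Y)$ to be the minority law of $(T^*,Y)$. Then $T^*$ is fair. The match rate lies in $[1/4,3/8]$ in both groups, so $\pi\ge1/16$.

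Whatever its sign, triple $i$ sends mass $\mu_i/2$ with mean label $r_i+h_i$ to $0$. It sends mass $\mu_i/2$ with mean label $r_i-h_i$ to $1/2$. Hence the majority law does not depend on $\sigma$.

Put $W^*=r(T^*)$ and $\bar h=\sum_i\mu_ih_i$, and define
$$\operatorname{loss}(T)=\mathbb E_a\big[|\eta-R|\,|r(T)-W^*|\big]\in[0,\bar h].$$

**Lemma 4.** *The score $T^*$ solves FairScore, and every calibrated score $T$ satisfies*
$$8\big(\operatorname{risk}(T)-\mathrm{OPT}\big)+6\operatorname{bias}(T)\ge2\operatorname{loss}(T).$$

*Proof.* Let $\varphi_1(w)=(1-w)(1-2w)$ and $\varphi_0(w)=w(2w-1)$. Both are $3$-Lipschitz on $[0,1]$. For $w,x\in[0,1]$,
$$|w-x|\ge x\varphi_1(w)+(1-x)\varphi_0(w). \tag{11}$$
Indeed, the difference of the two sides is $2(w-x)(1-w)$ if $w\ge x$, and $2w(x-w)$ if $w\le x$. In particular, equality holds for $w\in\{0,1\}$.

Let $W=r(T)$. Since $\varphi_0(w)-\varphi_1(w)=2w-1$, inequality (11) gives
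$$\mathbb E_a|W-R|\ge\mathbb E_a\varphi_Y(W)+\mathbb E_a[(\eta-R)(2W-1)].$$
The groups have the same match rate, and $\varphi_y\circ r$ is $6$-Lipschitz. With $\beta=\mathbb E_b\varphi_Y(R)$, it follows that
$$\mathbb E_a\varphi_Y(W)\ge\mathbb E_b\varphi_Y(W)-6\operatorname{bias}(T)\ge\beta-3\,\mathbb E_b|W-R|-6\operatorname{bias}(T).$$
Also, since $r$ is $2$-Lipschitz,
$$8\operatorname{risk}(T)=2\,\mathbb E_a|T-S|+6\,\mathbb E_b|T-S|\ge\mathbb E_a|W-R|+3\,\mathbb E_b|W-R|.$$
Combining the three displays, we obtain
$$8\operatorname{risk}(T)+6\operatorname{bias}(T)\ge\beta+\mathbb E_a[(\eta-R)(2W-1)]=\beta-\bar h+2\operatorname{loss}(T).$$
For $T=T^*$ every step is an equality, so $8\operatorname{risk}(T^*)=\beta-\bar h$. Both claims follow. ∎

**Lemma 5.** *Suppose $N\mu_ih_i^2/r_i\le1/200$ for all $i$. For every procedure there is a $\sigma$ under which, with probability at least $1/4$, we have $\operatorname{loss}(\hat T)\ge\bar h/4$ and hence $\operatorname{err}(\hat T)\ge\bar h/28$.*

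*Proof.* We use Assouad's method [21]. The Kullback–Leibler divergence between Bernoulli laws with means $x$ and $x'$ is at most $(x-x')^2/(x'(1-x'))$. For two sign vectors that differ only in $\sigma_i$, the sample laws therefore have divergence at most
$$N\cdot\frac{\mu_i}4\cdot\frac{(2h_i)^2}{r_i/4}\le\frac1{50}.$$
By Pinsker's inequality, their total variation distance is at most $1/10$.

Flipping $\sigma_i$ exchanges $W^*=0$ and $W^*=1$ at each point of triple $i$. At such a point, the expectations of $|r(\hat T)-W^*|$ under the two sign vectors thus sum to at least $9/10$. Averaging over $\sigma$ shows that the expected loss is at least $0.45\,\bar h$ for some $\sigma$. Since the loss is at most $\bar h$, it is at least $\bar h/4$ with probability at least $0.2/0.75>1/4$. Lemma 4 gives $\operatorname{err}\ge\operatorname{loss}/7$. ∎

### 6.2 Proof of Theorem 3

In (a) and (b), it suffices to prove each of the two terms separately and use the construction for the larger one. All constructions have $\Pr(A=a)=1/4$.

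*The term $N^{-1/2}$.* Let $Y$ be a fair coin independent of $A$. Non-matches have $S=0$, and matches have $S\in\{1/2,1\}$. Under $P_h$, a match has $S=1$ with probability $1/2$ in the majority and $1/2+h$ in the minority. Then $\eta=r(S)$, $\varepsilon^\star=0$ and $\pi=1/8$. These distributions belong to the class in (b), and to the class in (a) with $\tilde\eta=r(S)$.

Take $h=1/(2\sqrt N)$. The divergence of $P_h^N$ from $P_0^N$ is at most $Nh^2/2=1/8$, so their total variation distance is at most $1/4$. Under $P_0$ we have $\mathrm{OPT}=0$. Under $P_h$ we have $\operatorname{bias}(S)=h/2$. Since $P_h\le2P_0$, inequality (1) gives, for every $T$,
$$\operatorname{err}_{P_h}(T)\ge h/2-16\operatorname{err}_{P_0}(T).$$
No score has error below $h/34$ under both distributions. Hence, under one of them, the procedure has error at least $h/34$ with probability at least $3/8$.

*Part (a).* Take $K$ triples inside $[0.3,0.35]$, with $\mu_i=1/(4K)$ and $h_i=\varepsilon/4$. Let $\tilde\eta=R$ in the minority and $\tilde\eta=\eta$ in the majority. This model does not depend on $\sigma$, and its error is at most $\varepsilon$. For large $K$, Lemma 5 applies with $\bar h=\varepsilon/16$.

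*Part (b).* We spread the thresholding error evenly over $J=\lfloor\log_2(1/\varepsilon)\rfloor\ge1$ scales of $\eta$. Let $k=\lceil(N\varepsilon/J)^{1/3}\rceil$. For $j=1,\dots,J$, split $[2^{-j-1},2^{-j}]$ into $3k$ equal cells, and group their midpoints into $k$ consecutive triples. Give these triples
$$\mu_i=\frac{\varepsilon2^j}{8Jk},\qquad h_i=\frac{2^{-j}}{12k}.$$
Then $\sum_i\mu_i\le\varepsilon2^{J+1}/(8J)\le1/4$. Each amplitude is half a cell length, so $\eta$ stays in the closed cell of $R$. The requirements of Section 6.1 therefore hold, and $\eta$ is nondecreasing in the minority.

For the majority, let $\bar r=\sum_i\mu_ir_i/\sum_i\mu_i$. We have $h_i\le r_i/2$, and the minority atom at $S=0$ has mass at least $\sum_i\mu_i$. Hence
$$\eta(0,b)\le\frac{\frac34\sum_i\mu_ir_i}{\frac32\sum_i\mu_i}=\frac{\bar r}2\le\eta(1/2,b)\le1=\eta(1,b).$$
So Assumption 1 holds. The threshold $3/4$ has error $\sum_i\mu_ir_i\le\varepsilon/8$, so $\varepsilon^\star\le\varepsilon$.

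Next,
$$\frac{N\mu_ih_i^2}{r_i}\le\frac{N\varepsilon}{576\,Jk^3}\le\frac1{576},\qquad\bar h=\frac\varepsilon{96k}.$$
If $N\varepsilon\ge J$, then $k\le2(N\varepsilon/J)^{1/3}$, and Lemma 5 gives $\operatorname{err}(\hat T)\ge c(\varepsilon^2J/N)^{1/3}$. If $N\varepsilon<J$, then $\varepsilon J\le1$ gives $\varepsilon^2J\le\sqrt{\varepsilon/J}<N^{-1/2}$, so the term $N^{-1/2}$ is the larger one. Since $J\ge c\log(2+1/\varepsilon)$, this proves (b).

*Part (c).* Let $S$ be uniform on $\{0,1\}$ and independent of $A$. Under $P$, let $Y=S$. Let $P'$ differ only in that $\eta(0,a)=\varepsilon$. Both are in the class, and they have the same law of $(S,A)$.

Under $P$ we have $\mathrm{OPT}=0$. Under $P'$ we have $\operatorname{bias}(S)=\varepsilon/(1+\varepsilon)$. By (1), every $T$ satisfies $\operatorname{err}_{P'}(T)+16\operatorname{err}_P(T)\ge2\varepsilon/3$. The output of the procedure has the same law under $P$ and $P'$. Under one of them, its error is therefore at least $2\varepsilon/51$ with probability at least $1/2$.

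*Part (d).* Use the family from (b) with $\varepsilon=1/2$. Then $J=1$, all amplitudes are equal, and $\sum_i\mu_i=1/8$. By Lemma 4, every solution $T'$ has zero loss, so $r(T')=W^*$ on the triples. On the event of Lemma 5, we thus have $\mathbb E_a|r(\hat T)-r(T')|\ge1/32$ under any coupling. Hence $\mathbb E|\hat T-T'|\ge1/256$. ∎

## 7. Related Work

### 7.1 Fairness in Record Matching

Shahbazi et al. [22] evaluate the fairness of matchers as binary classifiers. Moslemi and Milani [1] study the scores themselves, and we take the problem and the parameter $\varepsilon^\star$ from them. Theorem 3(c) shows that their dependence on $\varepsilon^\star$ has the right order when neither labels nor a better label model are available.

### 7.2 Fairness in Ranking and Classification

Line 2 of T-Calib is a relaxed, sample-level version of the program of Nandy et al. [3]. What we add is a way to transfer its value to new pairs at the parametric rate, together with the lower bounds. The repairs in [4] interpolate between the score and its DP barycenter. Strictly increasing group-wise maps preserve ROC curves, so they cannot achieve EOD when those curves differ.

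Plugging in a label model and predicting by minimizing a linear form are ideas used by Xian and Zhao [5] and by Chzhen, Hebiri and Taturyan [6]; see also [23]. The analysis in [6] assumes Slater's condition, and its risk bound involves the norm of a dual variable. Theorem 1 needs neither, and it does not depend on the number of outputs. Wei et al. [24] transform scores under constraints on their conditional means. Reich and Vijaykumar [25] use constrained transport to obtain calibrated scores with equal error rates at a decision cutoff.

### 7.3 Fairness in Regression

The barycenter approach to DP was developed in [15, 16, 17, 26], and we claim no novelty for the rate $n^{-1/2}$ in that case. Minimax rates for other transport-based repair problems appear in [27, 28]. The cube-root rate of isotonic regression is classical. Kieffer and Rohde [29] study how its $L^1$ error for binary labels changes when the feature has little influence on the label. Lemma 2 gains instead when the label is nearly determined by the score.

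## 8. Conclusion and Future Work

We determined the minimax rate of EOD score calibration in two settings. Given a label model with error $\kappa$, it is $n^{-1/2}+\kappa$, and unlabeled pairs suffice. Given labels and a monotone match probability, it is $n^{-1/2}+((\varepsilon^\star)^2\log(1/\varepsilon^\star)/n)^{1/3}$. Overlap between matches and non-matches therefore does not by itself force a residual bias.

Our results are theoretical: we have not optimized the constants or run experiments. The calibrated scores are randomized. The lower bounds use discrete distributions and treat EOD with $\pi$ bounded below, so the sharp rate for EO and the sharp dependence on $\pi$ remain open. It would also be useful to allow the dependence between pairs that share a record.
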